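# Learning in Reverse: Determinacy and the Global Convergence of Local-Average Learning in Compact Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear stochastic economies whose outcomes lie in a compact set. Agents look one period ahead. They forecast their shadow prices by averaging, with common weights, the values that followed similar states of the economy in the past. Read backward, such a history is asymptotically a rational expectations equilibrium in which the calendar date acts as a sunspot. Hence, from any initial beliefs, every limit point of learning is an equilibrium outcome. If equilibrium is unique, sunspot equilibria included, an explicit rule converges to it almost surely. No E-stability condition or experimentation is needed. For histories that use all observations evenly the criterion is exact: all of them converge in time average to a recursive equilibrium if and only if no stationary equilibrium departs from it. We apply the results to concave economies with incomplete markets, and to concave policy problems in which a government with a costly backstop learns the commitment plan.

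JEL Classifications: C62; D52; D83; D84; E61

Key Words: Learning, Shadow Prices, Determinacy, Sunspots

## 1 Introduction

Rational expectations equilibrium asks agents to forecast correctly and to solve infinite-horizon problems. Evans and McGough (2018) propose that both skills can be acquired by one simple procedure, shadow-price learning (SP-learning). An agent forecasts the value of an extra unit of his stocks tomorrow, solves a two-period problem, and records the implied value of an extra unit today as a new observation. They prove local convergence, with a projection facility, for one agent in a linear-quadratic problem. Nonlinear problems and market equilibrium are examined by simulation.

Their paper raises a larger question. If an economy is populated by such agents, and their initial beliefs are arbitrary, where does it go? The usual method is to derive a differential equation for beliefs and study its stability. In a nonlinear economy with endogenous states, beliefs are functions, and they determine which states are observed. A global analysis by that method is rarely possible.

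We answer the question without a differential equation, for agents who forecast by local averaging. An average of past shadow prices is the mathematical expectation of the shadow price at a randomly drawn past date. That shadow price was itself generated by a forecast of the same kind. The record of a learning economy therefore contains a rational expectations equilibrium that runs from the present into the past.

Three results follow. First, every limit point of learning is an equilibrium outcome (Theorem 1). Second, determinacy implies global convergence: any variable that rational expectations pins down is learned (Theorem 2). This is our central result. Third, if observations are used evenly, every long-run distribution under learning is that of a stationary equilibrium, and a converse holds (Theorem 3). Persistent departures from a recursive equilibrium therefore require another stationary equilibrium, possibly one with sunspots.

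These theorems use no linearity, differentiability, concavity or ergodicity. They do have three substantive restrictions. Outcomes must stay in a compact set, which we prove in both applications. Agents must condition on the full state and use the same weights. The weights must be nonnegative, so linear least squares, and with it the theorem of Evans and McGough, is not a special case.

The paper proceeds as follows. Section 2 reviews earlier work and explains the idea. Section 3 states the main results. Section 4 treats constant-gain learning and shows why sunspots must be counted. Sections 5 and 6 apply the results to markets and to policy, and Section 7 concludes. Proofs are in the Appendices.

## 2 Background and Motivation

### 2.1 Determinacy and learning

The closest precedent is McCallum (2007). He shows that in a broad class of linear models, with current variables observed, a determinate equilibrium is E-stable. Bullard and Eusepi (2014) examine the limits of this implication. E-stability governs local convergence of least-squares learning; see Evans and Honkapohja (2001). Theorem 2 is a global, nonlinear counterpart of McCallum's result for a different class of estimators.

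For nonlinear models, Chen and White (1998) analyze nonparametric learning with feedback, and Ashwin, Beaudry and Ellison (2024) study neural-network learning. Their conditions concern the stability of the learning dynamics. Our condition concerns only the set of equilibria. Evans, Li and McGough (2022) study shadow-price forecasting under incomplete markets, where beliefs settle near a restricted perceptions equilibrium.

Woodford (1990) shows that agents who observe a sunspot can learn to believe in it. Our agents need observe no sunspot. Foster and Vohra (1997) show that calibrated forecasts lead empirical play to correlated equilibrium. Theorem 3 has a similar conclusion, but our forecasts need not be calibrated: in Section 4.2 the errors are large and perfectly predictable.

### 2.2 Replaying the past

Consider an economy with no states and no shocks. A forecast $p_t$ of tomorrow's shadow price produces today's shadow price $\lambda_t=T(p_t)$. Suppose that $p_t=\sum_j\omega_{tj}\lambda_j$ is an average of past values.

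Now imagine a second economy whose state is a date of the first, and which moves from date $t$ to date $j$ with probability $\omega_{tj}$. In that economy the relation $\lambda=T(p)$ always holds, and $p$ is exactly the expectation of the next $\lambda$. Its expectations are rational until the record runs out.

With states and shocks, the replayed date must also begin where the current one ended, and it must deliver a fair draw of the shock. Local averaging supplies both properties in the limit.

The device comes from the action-replay process of Watkins and Dayan (1992). They use it for one agent with finitely many states and actions, each pair tried infinitely often. We apply it to equilibrium conditions, with continuous states and no requirement on visits.

Several other ideas are borrowed. Grandmont and Laroque (1986) relate the local stability of cycles under learning to backward perfect-foresight dynamics. We define learning by asymptotic properties, as do Milgrom and Roberts (1991), and our conditions on weights resemble those of Stone (1977). Lemma 1 is the self-generation argument of Abreu, Pearce and Stacchetti (1990) and Duffie, Geanakoplos, Mas-Colell and McLennan (1994). Deducing convergence from uniqueness parallels Barles and Souganidis (1991).

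## 3 Learning in reverse

### 3.1 Economies and equilibria

The *outcome* of a period is a list
$$w=(s^-,\varepsilon,u,\lambda,s,p).$$
Here $s^-\in S$ is the inherited state, $\varepsilon\in\Xi$ is the shock, and $u\in U$ collects controls and market prices. The vector $\lambda\in\mathbb R^n$ stacks the agents' shadow prices and any other variables that they forecast. Finally, $s\in S$ is the end-of-period state, and $p\in\mathbb R^n$ is the forecast of next period's $\lambda$.

The spaces $S$, $\Xi$ and $U$ are compact metric spaces. Shocks are i.i.d. with law $\nu$, and persistent exogenous variables are included in $s$.

An *economy* is a compact set $\mathcal T$ of outcomes, its temporary equilibria. It encodes technology, market clearing and behavior given forecasts. A *history* is a sequence $(w_t)_{t\ge1}$ in $\mathcal T$ with $s_t^-=s_{t-1}$. If a model's set of temporary equilibria is closed but unbounded, our results apply to any history that stays in a compact part of it.

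**Definition.** An *equilibrium* is a process $(w_k)_{k\ge0}$ in $\mathcal T$, adapted to some filtration $(\mathcal G_k)$, such that $\varepsilon_{k+1}$ has law $\nu$ and is independent of $\mathcal G_k$, and almost surely
$$s^-_{k+1}=s_k,\qquad p_k=E(\lambda_{k+1}\mid\mathcal G_k).$$

The filtration may contain more than the shocks, so sunspot equilibria are included. Let $\mathcal E$ be the set of points $w$ for which some equilibrium has $w_0=w$.

### 3.2 Learning by local averaging

A history is *adaptive* if there are weights $\omega_{tj}\ge0$, with $\sum_{j=1}^t\omega_{tj}=1$, such that the following hold as $t\to\infty$.

**AL.1:** $p_t-\sum_j\omega_{tj}\lambda_j\to0$.

**AL.2:** $\omega_{tj}\to0$ for each fixed $j$, and $\sum_j\omega_{tj}\,\mathrm{dist}(s_{j-1},s_t)\to0$.

**AL.3:** $\sum_j\omega_{tj}f(\varepsilon_j)\to\int f\,d\nu$ for every continuous $f$.

Thus forecasts are averages, over dates that followed similar states, in samples large enough to represent the shocks. An adaptive history is *balanced* if the weights can be chosen to satisfy also

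**AL.4:** $\frac1T\sum_{j\le T}\left|\sum_{t=j}^T\omega_{tj}-1\right|\to0$.

Under AL.4 a typical observation receives a total weight of about one over its lifetime. None of these conditions says that forecasts are accurate or that beliefs settle down.

We now give an explicit rule, the *cell rule*. Divide $S$ into two closed cells, divide each of these into two, and continue, so that the largest diameter $h_d$ at depth $d$ tends to zero. Cells may overlap. For a box, bisect the coordinates in turn. In general, use the images of cylinder sets under a continuous map from $\{0,1\}^{\mathbb N}$ onto $S$.

At each date finitely many *active* cells cover $S$, and each carries an estimate $H_t(c)\in\mathbb R^n$. Initially the cells of some one depth are active, with arbitrary estimates. The forecast is
$$p_t=\sum_c\alpha_t(c)H_t(c),\tag{1}$$
where $\alpha_t$ is a probability vector on the active cells that contain $s_t$. As in Evans and McGough (2018), forecasts and decisions are determined simultaneously. Mixing where cells meet helps to ensure that a solution exists.

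An active cell $c$ of depth $d$ revises its estimate in rounds.

1. Each date $t$ is entered in the cell's sample with weight $\alpha_t(c)$, until the total weight reaches or exceeds $2^d$.
2. The round lasts one more date, which is not entered. The estimate is then replaced by the weighted mean of $\lambda_{t+1}$ over the entered dates, and a new round begins.
3. After $2^d$ rounds the cell is replaced by its two subcells, which inherit its estimate.

In real time we assume that $(w_t,\alpha_t)$ is adapted to a filtration $(\mathcal F_t)$, and that $\varepsilon_{t+1}$ has law $\nu$ and is independent of $\mathcal F_t$. When there are several temporary equilibria, any such selection is allowed.

**Proposition 1** *Under the cell rule, from any initial state and estimates, the history is almost surely adaptive and balanced.*

### 3.3 Global convergence

**Theorem 1** *Let $\Omega$ be the set of limit points of an adaptive history. From every $w\in\Omega$ there starts an equilibrium that remains in $\Omega$. In particular, $\mathrm{dist}(w_t,\mathcal E)\to0$.*

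Call a continuous function $F:\mathcal T\to\mathbb R$ *determinate* if it takes the same value at any two points of $\mathcal E$ that have the same $(s^-,\varepsilon)$.

**Theorem 2 (Determinacy Implies Global Convergence)** *Let $F$ be determinate. There is a continuous $F^*:S\times\Xi\to\mathbb R$ with $F(w)=F^*(s^-,\varepsilon)$ on $\mathcal E$. For any such $F^*$:*

1. *Along every adaptive history, $F(w_t)-F^*(s_{t-1},\varepsilon_t)\to0$.*
2. *If $F$ is a coordinate $\lambda^i$, then along every adaptive history*
$$p^i_t-\int F^*(s_t,\varepsilon)\,\nu(d\varepsilon)\to0.$$
*Under the cell rule, moreover, $p_t^i-E(\lambda^i_{t+1}\mid\mathcal F_t)\to0$ almost surely.*

So if equilibrium is unique from each state, the cell rule brings prices, decisions and forecasts to their equilibrium values with probability one, whatever the initial beliefs. Convergence is along the realized path. Nothing is claimed about beliefs at states that the economy does not approach.

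The equilibria in Theorem 1 remain in $\Omega$. For a history that eventually stays in a closed region, uniqueness is therefore needed only among equilibria confined to that region.

### 3.4 Long-run distributions

A *long-run distribution* of a history is a weak limit point of its empirical distributions $\frac1T\sum_{t\le T}\delta_{w_t}$.

**Theorem 3**

1. *Every long-run distribution of a balanced adaptive history is the law of $w_0$ in a stationary equilibrium.*
2. *Almost every path of any equilibrium is a balanced adaptive history. In particular, the law of $w_0$ in any stationary ergodic equilibrium is the long-run distribution of such a history.*

**Corollary 1** *Let $p^*:S\to\mathbb R^n$ be continuous. Then $\frac1T\sum_{t\le T}|p_t-p^*(s_t)|\to0$ along every balanced adaptive history if and only if $p_0=p^*(s_0)$ almost surely in every stationary equilibrium.*

Part 1 applies even when learning never converges. Any bound on means, variances or average payoffs that holds in all stationary equilibria also holds under learning. The theorem concerns the distribution of one period's outcome. It does not equate the dynamics, since the equilibrium traverses the data backward.

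Part 2 shows that no sharper statement holds for the class as a whole. Its weights sort past dates by forecasts as well as by states, and it uses the vanishing discrepancy allowed in AL.1. It does not say that a given rule finds every sunspot equilibrium.

## 4 Extensions

### 4.1 Perpetual learning

The argument also describes learning that never stops. Fix a finite cover of $S$ by closed cells of diameter at most $h$, and a gain $\gamma\in(0,1)$. Forecasts are given by (1), with $H_1$ arbitrary and
$$H_t(c)=H_{t-1}(c)+\gamma\,\alpha_{t-1}(c)\left(\lambda_t-H_{t-1}(c)\right).\tag{2}$$
Here the current observation enters the current estimate.

**Theorem 4** *Suppose that $\Xi$ has $\ell$ points, each of positive probability. Under (1)–(2), almost surely, every long-run distribution is the law of $w_0$ for a stationary Markov chain in $\mathcal T$ such that*
$$p_k=E(\lambda_{k+1}\mid w_k),\qquad \mathrm{dist}(s^-_{k+1},s_k)\le h,$$
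*each $\varepsilon_k$ has law $\nu$, and*
$$E\sum_{e\in\Xi}\frac{\left(\Pr(\varepsilon_{k+1}=e\mid w_k)-\nu(e)\right)^2}{\nu(e)}\le(\ell-1)\frac{\gamma}{2-\gamma}.\tag{3}$$

No small-gain limit is taken. The long-run distribution, escapes included, is exactly that of a rational economy in which the state is displaced by at most $h$ and shocks are predictable to the extent allowed by (3). With no states and no shocks, it is that of a stationary equilibrium of the original economy, at every gain.

### 4.2 Why sunspots must be counted

Uniqueness among equilibria without sunspots is not sufficient for convergence. Consider an economy with no states and no shocks, and a two-dimensional variable $x$, written as a complex number. Agents forecast $\lambda=(x,|x|^2)$, with $p$ in the convex hull of $\{(x,|x|^2):|x|\le2\}$. They thus perceive a mean $\mu$ and a variance $v$, in the spirit of Branch and Evans (2011). Let
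$$x_t=\min\{1,2v_t\}\,\frac{(1+i)\mu_t}{\max\{1,|\mu_t|\}}.$$

Under perfect foresight $v=0$, so the only equilibrium without sunspots is $x=0$. It is E-stable, because the map from $p$ to $\lambda$ has zero derivative there.

Now let agents use sample means: $p_{t+1}=p_t+\gamma_t(\lambda_t-p_t)$ with $\gamma_t=1/(t+1)\le\frac12$. The history is adaptive. If $|\mu_t|\ge1$ and $v_t\ge\frac12$, then $|x_t-\mu_t|\ge1$ and
$$\mu_{t+1}=\frac{\mu_t}{|\mu_t|}\big((1-\gamma_t)|\mu_t|+\gamma_t+i\gamma_t\big),\qquad v_{t+1}=(1-\gamma_t)\big(v_t+\gamma_t|x_t-\mu_t|^2\big).$$
Both inequalities are therefore preserved. Beliefs rotate counterclockwise forever and never approach zero.

By Theorem 1 a sunspot equilibrium must exist, and here is one. Let $|\mu_k|=1$ and $v_k=1$, and let $\mu_{k+1}$ equal $\mu_k$ or $-i\mu_k$ with equal probability. Then $E_kx_{k+1}=\frac12(1+i)(1-i)\mu_k=\mu_k$, and the conditional variance is one. This equilibrium rotates clockwise.

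## 5 Application 1: SP-learning in competitive markets

There are finitely many price-taking agents. Prices $q$ and exogenous variables $z$ lie in compact sets, and $z_t$ is a continuous function of $(z_{t-1},\varepsilon_t)$. Agent $i$ inherits stocks $x_t^i=y_{t-1}^i$ and chooses controls and new stocks subject to
$$(x_t^i,u_t^i,y_t^i)\in\Gamma^i(q_t,z_t)\subset X^i\times U^i\times Y^i.$$
The sets $X^i,U^i,Y^i$ are compact convex subsets of Euclidean spaces. His payoff is $r^i(x,u,y,q,z)$ and his discount factor is $\beta_i\in(0,1)$. Market clearing is any closed restriction on prices, quantities and $z$. The state is $s_t=((y^i_t)_i,z_t)$. We assume:

**ME.1:** $r^i$ is continuous, and concave in $(x,u,y)$. The correspondence $\Gamma^i$ is continuous, with compact convex values.

**ME.2:** For some $\delta>0$, $X^i$ contains the closed $\delta$-neighborhood of $Y^i$. At every $(q,z)$, every $x\in X^i$ admits a feasible choice.

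ME.2 says that an agent could cope with stocks slightly outside the permitted range. Borrowing limits, missing markets and distorting taxes are allowed.

An SP-learner chooses $(u_t^i,y_t^i)$ to maximize $r^i+\beta_i\,p_t^i\cdot y$. His shadow price $\lambda^i_t$ is a supergradient of the maximized value with respect to his inherited stocks. Equivalently,
$$(x_t^i,u_t^i,y_t^i)\ \text{ maximizes }\ r^i(x,u,y,q_t,z_t)-\lambda_t^i\cdot x+\beta_i\,p_t^i\cdot y\ \text{ on }\Gamma^i(q_t,z_t).\tag{4}$$

**Proposition 2** *Assume ME.1 and ME.2. Let agents follow (4) and the cell rule, from any initial estimates, and suppose that markets clear at each date.*

1. *Shadow prices and forecasts are bounded by a constant. The temporary equilibria within this bound form a compact set $\mathcal T$.*
2. *In every equilibrium of $\mathcal T$, each agent's plan maximizes his expected discounted payoff at the equilibrium prices.*

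*If market clearing sets $q$ equal to a continuous function of quantities and $z$, a temporary equilibrium exists at every date.*

No projection facility is used. Almost surely, every limit point begins a competitive equilibrium with fully optimizing agents, and every long-run distribution belongs to a stationary one. If competitive prices and allocations are unique, they are learned.

The framework includes economies like that of Krusell and Smith (1998), with finitely many households and bounds chosen to satisfy ME.1 and ME.2. We do not claim uniqueness there, and Theorems 1 and 3 do not need it.

It also includes bounded versions of the industry of Lucas and Prescott (1971), which Evans and McGough simulate. Suppose that firms share a discount factor, have concave technologies and strictly convex investment costs, and face a nonnegative, decreasing inverse demand. Then investment is determinate (see Appendix B), so learning converges globally even when firms differ.

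## 6 Application 2: Learning the commitment plan

A government chooses $u_t$ in a compact convex subset $U$ of a Euclidean space. Its choice determines stocks $x_{t+1}=Ku_t$, and $z_t$ evolves as in Section 5. Its payoff is $r(x_t,u_t,z_t)$. Private behavior imposes the constraints
$$g(x_t,u_t,z_t)+\beta e_t\ge0,$$
where $e_t$ is the public's forecast of $b(x_{t+1},u_{t+1},z_{t+1})$.

The functions $r,g,b$ are continuous and concave in $(x,u)$, with continuous derivatives in $(x,u)$, and $r$ is strictly concave in $u$. A backstop, such as a subsidy, covers any shortfall in the constraints at unit costs given by a positive vector $\kappa$. One example is a quadratic loss in bounded inflation and output, with a linear Phillips curve and a lower bound on the interest rate.

Following Marcet and Marimon (2019), the commitment problem with inherited multiplier $m_{-1}\in[0,\kappa]$ is to maximize
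$$J=m_{-1}\cdot b_0+E\sum_{k\ge0}\beta^k\Big(r_k+\kappa\cdot\min\{0,\ g_k+\beta E_kb_{k+1}\}\Big).\tag{5}$$
The minimum is taken coordinatewise. The case $m_{-1}=0$ is the Ramsey problem. Let $u^*(x_0,m_{-1},z_0)$ be the optimal first action.

Our government does not solve (5) and does not know $\nu$. It holds a forecast $p_t^x$ of the shadow price of its stocks. Taking forecasts as given, it finds a saddle point $(u_t,m_t)\in U\times[0,\kappa]$ of
$$L_t=r+m_{t-1}\cdot b+m\cdot(g+\beta e_t)+\beta p_t^x\cdot Ku,\tag{6}$$
maximizing in $u$ and minimizing in $m$. Thus it values today's $b$ at yesterday's shadow price of expectations. We treat this as a behavioral rule and do not consider the incentive to abandon it.

The government announces $m_t$ and records $\lambda^x_t=\nabla_xL_t$. The state is $s_t=(x_{t+1},m_t,z_t)$, with $\lambda_t=(\lambda_t^x,b_t)$ and $p_t=(p_t^x,e_t)$.

**Proposition 3** *Let the government and the public use the cell rule, from any initial estimates. A temporary equilibrium exists at every date. Almost surely, every limit point of the history begins a plan that solves (5), and*
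$$u_t-u^*(x_t,m_{t-1},z_t)\to0,\qquad e_t-E(b_{t+1}\mid\mathcal F_t)\to0.$$

Evans and Honkapohja (2006) show that commitment policy in the linear New Keynesian model can be made locally stable under private learning. Proposition 3 is global, covers nonlinear concave problems, and lets the policymaker learn as well.

## 7 Conclusion

In compact economies whose agents share a local-averaging rule, the limit points of learning are constrained by the set of rational expectations equilibria. A uniqueness theorem that covers sunspots is therefore also a global learning theorem. Where uniqueness fails, balanced learning still produces only stationary equilibrium distributions.

Several questions remain. We give no rate of convergence, and conditioning on the full state is demanding when agents are numerous, as Moll (2025) emphasizes. Common weights matter, since different gains can change stability even in linear models (Honkapohja and Mitra, 2006). If agents weight the past differently, the replayed economy has heterogeneous priors. Its equilibria are the natural next object of study.

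## Appendix A: Proofs

**Notation.** A probability measure $\pi$ on $\mathcal T$ *justifies* the outcome $w$ if, writing $w'$ for a draw from $\pi$,
$$\int\mathrm{dist}(s'^-,s)\,d\pi=0,\qquad\varepsilon'\text{ has law }\nu,\qquad\int\lambda'\,d\pi=p.$$
Measures carry the weak topology, in which the probability measures on a compact metric space form a compact metric space. The set of pairs $(w,\pi)$ such that $\pi$ justifies $w$ is closed.

**Lemma 1**

1. *Let $C\subset\mathcal T$ be compact, and let each $w\in C$ be justified by a measure on $C$. Then from each $w\in C$ there starts an equilibrium that remains in $C$.*
2. *$\mathcal E$ is compact, and every equilibrium satisfies $w_k\in\mathcal E$ almost surely for all $k$.*

**Proof.** The correspondence that assigns to $w\in C$ its justifying measures on $C$ has nonempty values and a compact graph. It has a Borel selection by the Kuratowski–Ryll-Nardzewski theorem. The Markov chain with this transition kernel is an equilibrium in its natural filtration. This proves item 1.

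For item 2, let $C$ be the closure of the union of the supports of the laws of $w_k$, over all equilibria and all $k$. Clearly $\mathcal E\subset C$. Let $C'$ be the set of outcomes justified by some measure on $C$. It is the projection of a compact set, and so is closed.

In any equilibrium, the conditional law of $w_{k+1}$ given $w_k$ almost surely justifies $w_k$ and is carried by $C$. Hence $C'$ contains each of the supports, and $C\subset C'$. By item 1, $C\subset\mathcal E$. ■

**Proof of Theorem 1.** Define the replay measure
$$\pi_t=\sum_{j\le t}\omega_{tj}\delta_{w_j}.$$
The set $\Omega$ is nonempty and compact, and $\mathrm{dist}(w_j,\Omega)\to0$. The first part of AL.2 then gives $\int\mathrm{dist}(w',\Omega)\,d\pi_t\to0$.

Let $w\in\Omega$. Choose a subsequence along which $w_t\to w$ and $\pi_t\to\pi$. Then $\pi(\Omega)=1$. In the limit, the second part of AL.2, AL.3 and AL.1 become the three conditions for $\pi$ to justify $w$. Now apply Lemma 1 with $C=\Omega$. ■

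**The weights of the cell rule.** Each estimate in use is an initial estimate or the mean of a completed sample. Substituting into (1) gives weights $\omega_{tj}$ on $\lambda_j$ for $j\ge2$. Let $\omega_{t1}$ be the remaining weight, which falls on initial estimates. These weights depend only on the sequence $(\alpha_t)$. They are therefore defined for any adapted process $(s_t,\alpha_t)$, whether or not it is driven by (1).

**Lemma 2** *These weights satisfy AL.2 and AL.4. If $(\xi_j)$ is adapted and uniformly bounded, with $E(\xi_{j+1}\mid\mathcal F_j)=0$, then $\sum_j\omega_{tj}\xi_j\to0$ almost surely.*

**Proof.**

*Step 1: Locality.* A completed sample of depth $d$ has total weight in $[2^d,2^d+1)$. The sum of $\alpha_t(c)$ over a round of depth $d$ is at most $2^d+2$.

Fix $D$ at least as large as the initial depth. Initial estimates, and samples of depth at most $D$, are used only in the finitely many rounds of depth at most $D+1$. The weight placed on them is therefore summable over $t$, and so tends to zero. In particular $\sum_t\omega_{t1}<\infty$.

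A fixed date belongs to finitely many samples, so $\omega_{tj}\to0$. A sample used at date $t$ comes from a cell that contains $s_t$. If its depth is $d$, its entered states are within $h_d$ of $s_t$. This proves AL.2.

*Step 2: Noise.* Assume $|\xi_j|\le1$. There are at most $4^d$ possible samples of depth $d$, labeled by cell and round. Fix a label and put $N=2^d$. Let $a_t$ be the weight with which date $t$ enters that sample, and zero if it does not enter. Then $a_t$ is $\mathcal F_t$-measurable and $\sum_ta_t^2\le2N$.

By Hoeffding's lemma,
$$\exp\Big(\theta\sum_{t\le T}a_t\xi_{t+1}-\frac{\theta^2}{2}\sum_{t\le T}a_t^2\Big)$$
is a supermartingale. For $\eta>0$, take $\theta=\pm\eta/2$ and apply the maximal inequality:
$$\Pr\Big(\sup_T\Big|\sum_{t\le T}a_t\xi_{t+1}\Big|\ge\eta N\Big)\le2e^{-\eta^2N/4}.$$
These bounds are summable over all labels. Almost surely, for each rational $\eta>0$, only finitely many completed samples have a mean of $\xi$ exceeding $\eta$ in absolute value. By Step 1 the weight on those samples vanishes. This proves the last assertion.

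*Step 3: Balance.* Put $c_j=\sum_{t=j}^T\omega_{tj}$. Since $\sum_{j\le T}c_j=T$, we have $\sum_j|c_j-1|=2\sum_j(c_j-1)^+$.

For a sample $\sigma$ completed by date $T$, let $N_\sigma$ be its weight, and let $U_\sigma$ be the total weight that forecasts have placed on its mean. Each date is entered in samples with total weight at most one. Hence
$$\sum_j(c_j-1)^+\le\sum_t\omega_{t1}+\sum_\sigma(U_\sigma-N_\sigma)^+.$$

Consider a cell of depth $d$ whose completed samples have total weight $W$. Each sample other than its final one is used for one round, and contributes at most $2\le2^{1-d}N_\sigma$. The final sample is used in the first rounds of two subcells, and contributes at most $2(2^{d+1}+2)\le2^{d+3}$. It exists only if $W\ge4^d$. The cell therefore contributes at most $10\cdot2^{-d}W$.

The values of $W$ sum to at most $T$, and their sum over depths at most $D$ is bounded independently of $T$. Thus $\limsup_T\frac1T\sum_j(c_j-1)^+\le10\cdot2^{-D}$ for every $D$. ■

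**Proof of Proposition 1.** Lemma 2 gives AL.2 and AL.4. AL.1 holds because $\omega_{t1}\to0$. For AL.3, take $\xi_j=f(\varepsilon_j)-\int f\,d\nu$ for $f$ in a countable dense set of continuous functions. ■

**Proof of Theorem 2.** By Lemma 1, the set $\{(s^-,\varepsilon,F(w)):w\in\mathcal E\}$ is compact. By determinacy it is the graph of a function, which is therefore continuous on a compact domain. Tietze's theorem extends it to $F^*$.

The continuous function $F(w)-F^*(s^-,\varepsilon)$ vanishes on $\mathcal E$. Item 1 follows from Theorem 1.

Let $F=\lambda^i$. An equilibrium that starts at $w\in\mathcal E$ has $w_1\in\mathcal E$ almost surely. Hence $p^i=\int F^*(s,\varepsilon)\,\nu(d\varepsilon)$ on $\mathcal E$, and Theorem 1 gives the first claim of item 2.

Under the cell rule, $X_t=\lambda^i_{t+1}-F^*(s_t,\varepsilon_{t+1})$ is bounded and tends to zero almost surely. By Lévy's upward theorem, for each $N$,
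$$\limsup_tE\big(|X_t|\mid\mathcal F_t\big)\le\lim_tE\Big(\sup_{j\ge N}|X_j|\,\Big|\,\mathcal F_t\Big)=\sup_{j\ge N}|X_j|.$$
So $E(X_t\mid\mathcal F_t)\to0$. Since $E(F^*(s_t,\varepsilon_{t+1})\mid\mathcal F_t)=\int F^*(s_t,\varepsilon)\,\nu(d\varepsilon)$, the last claim follows. ■

**Proof of Theorem 3.** For item 1, define
$$\Theta_T=\frac1T\sum_{t\le T}\delta_{w_t}\otimes\pi_t.$$
Its first marginal is the empirical distribution. By AL.4, the total variation distance between its two marginals tends to zero. Given a long-run distribution $\rho$, we can therefore choose a subsequence along which $\Theta_T\to\Theta$, where both marginals of $\Theta$ equal $\rho$.

By AL.1–AL.3, for all continuous $\varphi$ and $f$,
$$\int\mathrm{dist}(s'^-,s)\,d\Theta=0,\qquad\int\varphi(w)(\lambda'-p)\,d\Theta=0,$$
$$\int\varphi(w)\Big(f(\varepsilon')-\int f\,d\nu\Big)d\Theta=0.$$
Write $\Theta(dw,dw')=\rho(dw)\pi(w,dw')$. Using a countable dense set of functions $f$, we see that $\pi(w,\cdot)$ justifies $w$ for $\rho$-almost every $w$. The Markov chain with initial law $\rho$ and kernel $\pi$ is stationary, and it is an equilibrium.

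For item 2, take an equilibrium and put $\mathcal F_t=\mathcal G_t$. Construct the cell weights with the pair $(s_t,p_t)$ in place of the state, letting $\alpha_t$ select the first active cell that contains it. Lemma 2 gives AL.2–AL.4, and also $\sum_j\omega_{tj}|p_{j-1}-p_t|\to0$.

The errors $\lambda_j-p_{j-1}$ are bounded martingale differences. So Lemma 2 also gives $\sum_j\omega_{tj}(\lambda_j-p_{j-1})\to0$ almost surely, and AL.1 follows. The final assertion is the ergodic theorem. ■

**Proof of Corollary 1.** Let $F(w)=|p-p^*(s)|$. If $F(w_0)=0$ almost surely in every stationary equilibrium, then $\int F\,d\rho=0$ for every long-run distribution $\rho$, by item 1 of Theorem 3.

Otherwise some stationary equilibrium has $EF(w_0)>0$. By Birkhoff's theorem, the time average of $F$ has a positive limit with positive probability. By item 2, some such path is balanced and adaptive. ■

**Proof of Theorem 4.** Put $a_t(c)=\gamma\alpha_t(c)$. Iterating (2) gives, for $2\le j\le t$,
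$$\omega_{tj}=\sum_c\alpha_{j-1}(c)\,a_t(c)\prod_{i=j}^{t-1}(1-a_i(c)).$$
Let $\omega_{t1}$ be the remaining weight. For every $j$ and $c$, telescoping gives $\sum_{t\ge j}a_t\prod_{i=j}^{t-1}(1-a_i)\le1$. Hence $\sum_t\omega_{tj}\le1$ for $j\ge2$, and $\sum_t\omega_{t1}<\infty$. So AL.1 and AL.4 hold.

Construct $\Theta$ and the stationary chain as in the proof of Theorem 3. Its forecasts are exact, by AL.1. Its displacements are at most $h$, because $\omega_{tj}>0$ with $j\ge2$ places $s_{j-1}$ and $s_t$ in a common cell. Its shocks have law $\nu$, by the law of large numbers.

It remains to prove (3). On $\mathbb R^\Xi$ use the inner product $\langle f,f'\rangle=\sum_ef(e)f'(e)/\nu(e)$. Put $\xi_t=\delta_{\varepsilon_t}-\nu$, so that $E\|\xi_t\|^2=\ell-1$. For each cell define $D_1=\xi_1$ and $D_{t+1}=(1-a_t)D_t+a_t\xi_{t+1}$. The law of the shock under $\pi_t$ is then $\nu+\bar D_t$, where $\bar D_t=\sum_c\alpha_t(c)D_t(c)$. We have
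$$\|D_{t+1}\|^2-\|D_t\|^2=-a_t(2-a_t)\|D_t\|^2+a_t^2\|\xi_{t+1}\|^2+2a_t(1-a_t)\langle D_t,\xi_{t+1}\rangle.$$

Sum over cells and average over time. The left side telescopes, and the last term is a bounded martingale difference. Also $a_t(2-a_t)\ge\gamma(2-\gamma)\alpha_t$ and $\sum_ca_t^2\le\gamma^2$. By convexity, almost surely,
$$\limsup_T\frac1T\sum_{t\le T}\|\bar D_t\|^2\le\limsup_T\frac1T\sum_{t\le T}\sum_c\alpha_t(c)\|D_t(c)\|^2\le\frac{(\ell-1)\gamma}{2-\gamma}.$$

For continuous $\varphi:\mathcal T\to\mathbb R^\Xi$ we have $2\langle\varphi(w_t),\bar D_t\rangle-\|\varphi(w_t)\|^2\le\|\bar D_t\|^2$. Averaging and passing to the limit gives
$$\int\Big(2\langle\varphi(w),\delta_{\varepsilon'}-\nu\rangle-\|\varphi(w)\|^2\Big)d\Theta\le\frac{(\ell-1)\gamma}{2-\gamma}.$$
Continuous functions are dense in $L^2(\rho)$. The supremum of the left side over $\varphi$ is therefore the left side of (3). ■

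## Appendix B: Details on the applications

**Proof of Proposition 2.** Fix an agent and drop his index.

*Step 1: Boundedness.* For $y\in Y$ define
$$\psi(y,v)=\max_{\tilde x\in X}v\cdot(y-\tilde x).$$
This function is convex in $v$, and $\psi(y,v)\ge\delta|v|$ by ME.2. It follows that
$$\psi(y',v)\le\big(1+|y'-y|/\delta\big)\,\psi(y,v).\tag{7}$$
Let $R=\max r-\min r$. For any $\tilde x\in X$, choose a feasible $(\tilde u,\tilde y)$. By (4), $\lambda_t\cdot(x_t-\tilde x)\le R+\beta p_t\cdot(y_t-\tilde y)$. Hence
$$\psi(y_{t-1},\lambda_t)\le R+\beta\,\psi(y_t,p_t).\tag{8}$$

Let $M_t$ be the largest value of $\psi(y,H)$, over all of the agent's estimates $H$ in force up to date $t$ and all states in their cells. By convexity $\psi(y_t,p_t)\le M_t$. By (7) and (8), a sample of depth $d$ completed at date $t$ yields an estimate with
$$\psi(y,H)\le(1+h_d/\delta)(R+\beta M_t)$$
throughout its cell.

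Choose $\theta<1$ and $D$ such that $(1+h_d/\delta)\beta\le\theta$ for $d>D$. A sample deeper than $D$ cannot raise $M$ above $\max\{M_t,R/(\beta(1-\theta))\}$. There are at most $\sum_{d\le D}4^d$ other samples, and each raises $M$ to at most a fixed affine function of its previous value. So $M_t$ is bounded by a constant, and so are $p_t$ and $\lambda_t$.

Condition (4) is closed, by ME.1 and the maximum theorem. Thus $\mathcal T$ is compact.

*Step 2: Optimality.* In an equilibrium, consider any feasible adapted plan with $\tilde x_0=x_0$ and $\tilde x_{k+1}=\tilde y_k$. By (4),
$$\tilde r_k-r_k\le\lambda_k\cdot(\tilde x_k-x_k)-\beta p_k\cdot(\tilde x_{k+1}-x_{k+1}).\tag{9}$$
The difference $\tilde x_{k+1}-x_{k+1}$ is $\mathcal G_k$-measurable, so $p_k$ may be replaced by $\lambda_{k+1}$ in expectation. The expected discounted sum of the right side then telescopes. Its limit is zero because all terms are bounded.

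*Step 3: Existence.* Fix the inherited state, the shock and the estimates. Let $p$ range over the convex hull of the estimates. Given $(q,p)$, each agent's set of two-period optima is nonempty and convex. Each optimum satisfies (4) for some $\lambda$, since the maximized value is concave and $x$ is interior to $X$. These $\lambda$ are bounded by (8), so the set of optima has a closed graph in $(q,p)$.

The set of forecasts permitted by (1) is nonempty and convex, and has a closed graph in $s$ because cells are closed. Substitute the market-clearing function for $q$ and apply Kakutani's theorem to $(u,y,p)$. ■

**Proof of Proposition 3.**

*Step 1: Existence and compactness.* Map $(u,m,p)$ to the maximizers of (6) in $u$, its minimizers in $m$, and the forecasts that (1) permits at $(Ku,m,z_t)$. Kakutani's theorem gives a temporary equilibrium.

The vector $\lambda_t$ is a continuous function of variables in a compact set, and forecasts are averages. All forecasts therefore lie in a fixed ball. The temporary equilibria with $p$ in that ball form a compact set $\mathcal T$.

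*Step 2: Equilibria solve (5).* Take an equilibrium that starts from a point $w_0$, and any other $(\mathcal G_k)$-adapted plan. For every vector $v$ we have $\kappa\cdot\min\{0,v\}\le m_k\cdot v$. Iterated expectations give
$$\tilde J\le E\sum_k\beta^k\big(\tilde r_k+m_k\cdot\tilde g_k+m_{k-1}\cdot\tilde b_k\big).$$
For the equilibrium plan this holds with equality, because $m_k$ minimizes (6) and $e_k=E_kb_{k+1}$.

The function (6) is concave and differentiable in $(x,u)$, and $u_k$ maximizes it. So (9) holds with $r+m_k\cdot g+m_{k-1}\cdot b$ in place of $r$, and $(\lambda^x,p^x)$ in place of $(\lambda,p)$. Telescoping gives $\tilde J\le J$.

*Step 3: Determinacy.* Put $\bar u_k=E(u_k\mid\varepsilon_1,\dots,\varepsilon_k)$. Since $\varepsilon_{k+1}$ is independent of $\mathcal G_k$, conditioning on it as well leaves this expectation unchanged. The stocks generated by $\bar u$ are therefore the conditional expectations of the original stocks.

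The functions $r,g,b$ are concave, and $\min\{0,\cdot\}$ is concave and nondecreasing. Jensen's inequality gives $J(\bar u)\ge J(u)$. Thus $\bar u$ is optimal among plans that depend only on shocks, and $\bar u_0=u_0$.

Among such plans, take the supremum of (5) for a given first action. It is strictly concave in that action. It is continuous in $(u_0,x_0,m_{-1},z_0)$, by uniform continuity and discounting. Its maximizer $u^*$ is therefore unique and continuous, and $u_0=u^*(x_0,m_{-1},z_0)$ on $\mathcal E$.

So $u$ and $b$ are determinate. Proposition 1 and Theorems 1 and 2 complete the proof. ■

**The Lucas–Prescott industry.** Here feasible sets do not depend on the output price. Surplus is the area under inverse demand less investment costs. Any change in that area is at most the price times the change in output. Summing the firms' optimality inequalities therefore shows that an equilibrium maximizes expected discounted surplus.

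Surplus is concave, and strictly concave in current investment. Conditioning on the shocks, as in Step 3 above, preserves feasibility and does not lower surplus. Initial investment is thus the first action of an optimal plan that depends only on shocks, and that action is unique.
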